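# Learning to Bid for Returning Users: Three-Quarters Is the Limiting Regret Exponent in Real-Time Advertising Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A display advertiser meets the same user in several auctions, does not see the prices of those it loses, and cannot tell which impression caused a conversion. This article studies how quickly it can learn to buy incremental conversions. We assume $N$ independent, identically distributed users with at most $H$ auctions each. Wins and payments are nondecreasing in the bid, and a bid affects later events only through whether it wins. Competing bids may be correlated with conversions, and impressions may interact, in any way.

For a menu of $2^L$ bids and any class of $M$ bidding policies, we give an algorithm that estimates the lift and cost of every policy to within $\varepsilon$ from $(L+1)^{O(H)}\varepsilon^{-3}\log(2M)$ users. It searches the class only through an optimization oracle. With a budget proportional to $N$, its regret against the best mixture of policies is $(L+1)^{O(H)}N^{3/4}\log^{1/4}(2MN)$. We then prove that no smaller exponent works for all $H$: in both first-price and second-price auctions, every algorithm has worst-case regret at least $N^{3/4-O(1/H)}$.

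**Keywords:** attribution, bidding strategies, incrementality, internet display advertising, regret bounds

---

U.S. programmatic advertising outside search generated \$162.4 billion in 2025 (an IAB/PwC figure reported by Hu et al. 2026). Much of this inventory is sold through real-time bidding (RTB), in which software must decide what each impression is worth and what to offer for it.

Tunuguntla and Hoban (2021) propose learning both at once. Their advertiser bids its estimated value divided by a multiplier, adjusts the multiplier to meet its budget, and updates values by Thompson sampling. Their regret bound concerns known values in second-price auctions, and they support the joint procedure with simulations.

Their discussion identifies three obstacles to a general guarantee. First, rivals hold private information, so the users an advertiser wins differ from those it loses. Second, exchanges chain auctions together and mix their rules. Third, conversions are hard to attribute to single impressions, and their model assumes that one impression changes neither the value nor the cost of the next.

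In this article, we address all three. We take the user as the unit of observation and compare bidding policies by the conversions they add. Users are independent and identically distributed, each appears in at most $H$ auctions, and the bid menu and policy class are finite. A higher bid never turns a win into a loss or lowers the payment, and bids affect later events only through wins.

We obtain three results on regret. In this summary, $H$ is fixed, the budget is proportional to $N$, the menu and policy class have at most $N$ elements, and powers of $\log N$ that depend on $H$ are omitted.

1. One algorithm has regret $N^{3/4}$ for every $H$. It needs no model of conversions, competing bids, or auction rules, and it also measures every policy in the class.
2. For odd $H$, every algorithm has worst-case regret at least $N^{(3H+1)/(4H+2)}$ in first-price auctions when $H\ge3$, and at least $N^{(3H+9)/(4H+16)}$ in second-price auctions when $H\ge7$. Both exponents tend to $3/4$.
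3. With one auction per user, regret $N^{2/3}$ is attainable.

Repeat visits therefore make learning strictly harder, since three first-price auctions already force the exponent $5/7$. However, no fixed number of visits pushes the exponent above $3/4$.

We first review related work, then define the problem and the algorithm, and then state the guarantees. Proofs appear in the Appendix.

## Background and Related Literature

### Bidding for Incrementality

Budget pacing with known values is well understood (Balseiro and Gur 2019). Learning incremental values is harder because exposure is selected, and observational corrections can miss experimental benchmarks badly (Gordon et al. 2019). Lewis and Wong (2018) use randomized bids as instruments, and Waisman et al. (2019) learn advertising effects while bidding.

Recent regret guarantees rest on models of a single auction. Wen et al. (2026) obtain square-root regret in second-price auctions with linear lift and competing bids that are uninformative about it. Hu et al. (2026) treat budgeted first-price bidding with linear models, assuming that competing bids and outcomes are conditionally independent. Their exponent is $1/2$ with disclosed prices and $2/3$ with win/loss feedback. Repeated exposure has been studied within particular models of how earlier wins affect value (Badanidiyuru et al. 2022; Bompaire, Gilotte, and Heymann 2021; Heymann and Sakhi 2026).

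Contextual bandits with knapsacks avoid outcome models by competing with a policy class through an oracle (Agrawal, Devanur, and Li 2016), and we adopt that benchmark. Their bounds grow polynomially in the number of actions, whereas there are $2^{LH}$ bid sequences here. Continuous-action methods compete with smoothed policies or assume smooth rewards (Krishnamurthy et al. 2020). We contribute a guarantee against the policies themselves that is polynomial in $L$ for fixed $H$.

### Learning from Threshold Feedback

Kleinberg and Leighton (2003) established the exponent $2/3$ for posted prices. The work closest to our upper bound is Castiglioni, Lunghi, and Marchesi (2026a). They learn a multivariate distribution function on a grid from $\varepsilon^{-3}$ one-bit queries, up to logarithmic factors, and deduce regret $N^{3/4}$ for fixed-price mechanisms in any fixed dimension. We borrow two of their ideas: box probabilities can be estimated from corner queries, and few boxes can be heavy.

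Their method lists the heavy boxes of one distribution. In RTB, that distribution depends on attributes that may never recur and that change with earlier wins. We therefore cover the policy class with a short list of policies, in the spirit of exploration toward unknown states (Brafman and Tennenholtz 2002).

The lower bound they compare with has exponent $2/3$, and they later improved the two-dimensional upper bound for their objective (Castiglioni, Lunghi, and Marchesi 2026b). One might thus suspect that $3/4$ reflects a weakness of the method. We show that it is the true limit for bidding. Cesa-Bianchi et al. (2023) obtain a $3/4$ lower bound in bilateral trade by making informative actions costly, in a setting where rewards are unobserved. We use the same principle, but our advertiser sees its reward, its payments, and the result of every auction.

## Problem Setup and Proposed Algorithm

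### Defining the Advertiser's Problem

The advertiser has a budget $B>0$ and serves $N$ users in turn. Let $\rho=B/N$. Bids are labeled $0,1,\dots,2^L-1$ in increasing order, with $L\ge1$.

For each auction $h\le H$ and each history of earlier wins $a\in\{0,1\}^{h-1}$, a user has

- attributes $z_h(a)$, which may include $h$, $a$, and earlier attributes;
- a competing bid $w_h(a)$ on the menu, such that bid $b$ wins exactly when $b>w_h(a)$; and
- a nondecreasing payment curve $c_h(b\mid a)$ that is zero for losing bids.

For each complete history $a\in\{0,1\}^H$, the user also has an outcome $Y(a)\in[0,1]$. These objects have an arbitrary, unknown joint distribution and are drawn independently across users. Money is scaled so that one user's payments total at most 1. An auction with $w=2^L-1$ is *unwinnable*, which accommodates users with fewer visits.

The advertiser sees the attributes before each bid, the result and payment after it, and the outcome at the end. It need not know the payment rule. First-price and second-price auctions, hard and soft floors, and monotone chains of these all fit.

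A *policy* maps attributes to bids. We fix a class $\Pi$ of $M$ policies that includes the policy $\pi_0$ of always bidding 0. Let $y(\pi)$ be the mean outcome under $\pi$, let $v(\pi)=y(\pi)-y(\pi_0)$ be its *lift*, and let $\kappa(\pi)$ be its mean total payment. These extend linearly to mixtures $Q$ of policies.

Our *oracle* receives a list of weighted conditions, each of the form "$\pi(z_h)\in I_h$ for all $h$" with intervals $I_h$. It returns a policy in $\Pi$ that maximizes the total weight of the conditions it satisfies. Weights may be negative.

### Motivating the Algorithm

Randomizing bids does not make won and lost users comparable. Suppose half the users are unwinnable and never convert, while the rest are cheap and always convert. However bids are randomized, won users convert with probability 1 and lost users with probability at most $1/2$, although advertising has no effect. The advertiser must compare *bids*, and it must reuse each comparison for many policies.

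Write a bid $b$ in binary, most significant digit first. For $i\le L$, its *stem* $s$ of index $i$ is its first $i$ digits. The stem's *band* $J(s)$ contains the numbers that agree with $b$ before digit $i$ and differ at digit $i$. The stem's *result* $a(s)$ is digit $i$ of $b$. The stem of index $L+1$ is $b$ itself, with band $\{b\}$ and result 0. Each stem is labeled with its index.

The bands of a bid partition the menu. If $w\in J(s)$, every bid with stem $s$ has result $a(s)$, where 1 denotes a win. For $J(s)=\{l,\dots,u\}$, define two *probes*: $(b^+,b^-)=(u+1,l)$ if $a(s)=1$, and $(b^+,b^-)=(l,u+1)$ otherwise. A probe *matches* if its result is $a(s)$. The off-menu probe $2^L$ is replaced by a bid of 0 and counted as a mismatch. In all cases,

$$1(w\in J(s))=1(b^+\text{ matches})-1(b^-\text{ matches}).\tag{1}$$

**Table 1.** Stylized Example: Bid 2 (Binary 10) with $L=2$.

| Index | Band | Result | $b^+$ | $b^-$ |
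|---|---|---|---|---|
| 1 | {0, 1} | Win | 2 | 0 |
| 2 | {3} | Loss | 3 | Off menu |
| 3 | {2} | Loss | 2 | 3 |

Bid 3 shares the first row of Table 1, so data on that row serve both bids.

A *route* is a list $(z_1,s_1,\dots,z_H,s_H)$ of attributes and stems. We use three terms for routes.

- A policy *follows* a route if each $s_h$ is a stem of $\pi(z_h)$.
- A route *belongs* to a user if its attributes are those the user generates along the results $a(s_1),a(s_2),\dots$.
- A route that belongs to a user is *true* if each competing bid along those results lies in the corresponding band.

For each user, a policy follows exactly one true route, and that route determines the outcome. The advertiser cannot observe which route is true, but Equation 1 lets it estimate probabilities of true routes.

### The Algorithm

Given $\varepsilon,\delta\in(0,1)$, set

$$\varepsilon'=\frac{\varepsilon}{2H},\quad \Gamma=(2L+2)^H,\quad x=\log\frac{8M}{\delta},\quad K=\left\lceil\frac{2(L+1)^H}{\varepsilon'}\right\rceil,\quad m=\left\lceil\frac{324\,\Gamma^2x}{\varepsilon'^2}\right\rceil.$$

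**Measuring outcomes.** The advertiser stores records $(R,G,Y)$, each consisting of a route, a weight, and an outcome. After $k$ batches, it has the estimates

$$\hat\phi_k(\pi)=\frac1m\sum_{\text{records}}G\,1(\pi\text{ follows }R),\qquad \hat y_k(\pi)=\frac1m\sum_{\text{records}}GY\,1(\pi\text{ follows }R).$$

In batch $k=1,\dots,K$, the advertiser

1. Calls the oracle to find a policy $\pi_k$ minimizing $\hat\phi_{k-1}$;
2. Draws independent uniform indices $i_h\in\{1,\dots,L+1\}$ and signs $\sigma_h\in\{+1,-1\}$, $h\le H$, for each of $m$ users;
3. Takes, in auction $h$, the stem $s_h$ of $\pi_k(z_h)$ with index $i_h$ and submits the probe with sign $\sigma_h$;
4. Bids 0 in the user's remaining auctions after any mismatch; and
5. Stores the route, the weight $G=\Gamma\prod_h\sigma_h$, and the outcome, provided that all probes matched and none of $\pi_1,\dots,\pi_{k-1}$ follows the route.

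These bids never depend on outcomes, so conversions can be collected once, after the last batch.

**Measuring payments.** The advertiser repeats the procedure on modified users. For each user, it draws $h^*$ uniformly from $\{1,\dots,H\}$ and $U$ uniformly from $[0,1]$. It counts auction $h^*$ as won when the payment exceeds $U$, and takes this indicator as the outcome. It bids 0 afterward, treating later auctions as unwinnable with a dummy attribute on which all policies bid 0. Writing $\hat y'_K$ for the resulting estimate, it sets

$$\hat v(\pi)=\hat y_K(\pi)-\hat y_K(\pi_0),\qquad \hat\kappa(\pi)=H\,[\hat y'_K(\pi)-\hat y'_K(\pi_0)].$$

**Bidding.** The advertiser finds a mixture that maximizes $\hat v$, to within $\varepsilon$, subject to $\hat\kappa\le\rho+\varepsilon$. It does so by bisection on the multiplier in $\hat v-\lambda\hat\kappa$, as described in the Appendix. It draws a policy from this mixture for each remaining user.

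In every phase, the advertiser stops bidding if less than 1 unit of budget remains when a user arrives.

## Analysis

In this section, we establish the accuracy of the estimates, convert it into a regret bound, and show that the exponent cannot be lowered for all $H$. We write

$$A=H^3\,4^H(L+1)^{3H},\qquad \ell=\log(2MN).$$

Constants in upper bounds are universal.

### Proving Convergence

Hold $\pi_1,\dots,\pi_k$ fixed and draw a fresh user. Call $\pi$ *covered* if one of these policies follows the true route of $\pi$. Let $\phi_k(\pi)$ be the probability of this event. Let $y_k(\pi)$ be the expectation of its indicator times the outcome under $\pi$.

**Lemma 1.** *With probability at least $1-\delta/2$, for all $k\le K$ and $\pi\in\Pi$, both $|\hat\phi_k(\pi)-\phi_k(\pi)|$ and $|\hat y_k(\pi)-y_k(\pi)|$ are at most $\varepsilon'/6$.*

Errors do not accumulate across batches because each route is credited only to the first policy that follows it.

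**Lemma 2.** *For any sequence of policies, $\sum_{k=1}^K[1-\phi_{k-1}(\pi_k)]\le(L+1)^H$.*

Lemma 2 says that poorly covered policies cannot keep appearing, however large the class or the attribute space.

**Theorem 1.** *Run to completion, the two measurement phases use $O(A\varepsilon^{-3}\log(8M/\delta))$ users and $2K$ oracle calls. With probability at least $1-\delta$, every $\pi\in\Pi$ satisfies*

$$|\hat v(\pi)-v(\pi)|\le\varepsilon,\qquad|\hat\kappa(\pi)-\kappa(\pi)|\le\varepsilon.$$

### Benchmark and Regret

Let $v^*=\max\{v(Q):\kappa(Q)\le\rho\}$ and $\mathrm{OPT}=Nv^*$. By linearity, OPT bounds the expected lift of an advertiser that knows the distribution, respects the budget, and selects a policy from $\Pi$ before each user arrives. *Regret* is OPT minus the expected total of $Y-Y(0,\dots,0)$ over the campaign. Unlike a benchmark with perfect foresight, this one does not know individual users' potential outcomes.

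### Proving Appropriate Pacing

**Lemma 3.** *Run any algorithm without regard to the budget. Let $v_n$ and $\kappa_n$ be the expected lift and payment for user $n$, given the past. Suppose that, with probability at least $1-1/N$, both $\sum_n(v^*-v_n)^+$ and $\sum_n(\kappa_n-\rho)^+$ are at most a constant $E$. With the stopping rule added, the algorithm never exceeds the budget, and its regret is at most*

$$E+2+\frac{\mathrm{OPT}}B\left(E+\sqrt N+2\right).$$

### Proving Regret Bounds

**Theorem 2.** *Run the algorithm with $\delta=1/N$ and $\varepsilon=(A\ell/N)^{1/4}$, or bid 0 throughout if $\varepsilon\ge1$. It never exceeds the budget, and its regret is*

$$O\!\left[\left(1+\frac{\mathrm{OPT}}B\right)(A\ell)^{1/4}N^{3/4}\right].$$

Because $\mathrm{OPT}/B\le1/\rho$, the first factor is bounded when the budget is proportional to $N$. The number of auctions per user enters only through $A$.

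### Establishing the Limiting Exponent

The algorithm measures first and bids afterward. The next theorem limits what any more adaptive method can gain.

**Theorem 3.** *Fix an odd $H$ and one of the following cases:*

- *first-price auctions, with $H\ge3$ and $\alpha=\dfrac{3H+1}{4H+2}$;*
- *second-price auctions, with $H\ge7$ and $\alpha=\dfrac{3H+9}{4H+16}$.*

*There is a constant $c_H>0$ with the following property. For all sufficiently large $N$ and every $B>0$, there are a menu and a policy class, each with at most $N$ elements, such that every algorithm has regret at least*

$$c_H\,N^{\alpha}/(\log N)^{(H+1)/2}$$

*for some distribution of users. This holds even if attributes are uninformative and each user can be shown at most one ad.*

In the construction, one user segment is slightly more common than the others, and only one bid sequence profits from it. The advertiser has two ways to search. It can try nearly optimal sequences, but their wins and prices have the same distribution whichever segment is common, so it must test segments one at a time. Alternatively, it can use sequences that test many segments together, but these forfeit conversions and still yield a weak signal. Theorem 3 balances the two costs.

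With one auction per user, the advertiser can do better.

**Theorem 4.** *If $H=1$, there is an algorithm that never exceeds the budget and has regret $O[(1+\mathrm{OPT}/B)(L^2\ell)^{1/3}N^{2/3}]$.*

To summarize, fix $\rho>0$ and consider menus and classes with at most $N$ elements. Let $\alpha_H$ be the infimum of the exponents $\alpha$ for which worst-case regret $O(N^\alpha)$ is attainable. Adding an unwinnable auction extends Theorem 3 to the next even $H$, so Theorems 2–4 give the following.

**Corollary 1.** *We have $\alpha_1\le2/3$, $\alpha_3\ge5/7$, and $3/4-O(1/H)\le\alpha_H\le3/4$. The last statement also holds when all auctions are known to be second-price.*

## Conclusion

Under our assumptions, an advertiser can learn to buy incremental conversions without attributing them to impressions, modeling its rivals' information, or knowing the auction rules. For each fixed number of visits, the regret exponent is at most $3/4$, and it tends to $3/4$ as that number grows. Seeing the price of a won second-price auction does not change this limit. Any smaller exponent that holds for all $H$ must therefore rely on further assumptions or further feedback.

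Several limitations remain. The factor $A$ is exponential in $H$, so the bound is a statement about rates, and we have not tested the algorithm on campaign data. The oracle may be expensive for some classes. We do not determine $\alpha_H$ exactly for fixed $H$. The lower bound uses ads that help with some users and hurt with others. Finally, rivals may react to wins within a user's history but not across users, and we make no equilibrium claim.

## Appendix: Proofs

We use Freedman's (1975) inequality in the following form. If a martingale starts at 0, has increments bounded by $b$ in absolute value, and has total conditional variance at most $V$, then its absolute value ever exceeds $\sqrt{2Vx}+2bx/3$ with probability at most $2e^{-x}$.

### Three Facts About Routes

Fix a user. Each fact follows by induction on $h$, because the stems before auction $h$ determine its attributes and competing bid.

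- **(F1)** For each policy $\pi$ and index vector $i=(i_1,\dots,i_H)$, exactly one route with those indices belongs to the user and is followed by $\pi$. Call it $R(\pi,i)$.
- **(F2)** For each $\pi$, exactly one $i$ makes $R(\pi,i)$ true, since the bands of a bid partition the menu. The results of that route are the wins and losses that $\pi$ actually produces.
- **(F3)** There are exactly $(L+1)^H$ true routes, since for each competing bid and each index exactly one stem has that bid in its band.

### Proof of Lemma 1

Fix $\pi$. For a user and an index vector $i$, let $\mathcal E_k(i)$ be the event that $\pi_k$ is the first of $\pi_1,\pi_2,\dots$ to follow $R(\pi,i)$. By (F1), a user in batch $k$ contributes to $m\hat\phi_k(\pi)$ the amount

$$X=\Gamma\,1(\mathcal E_k(i))\prod_{h=1}^H\sigma_h\,1\big(b_h^{\sigma_h}\text{ matches}\big),$$

where probes and competing bids are taken along $R(\pi,i)$. Given the user and $i$, that route does not depend on the signs. Averaging over signs with Equation 1, and then over $i$, gives

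$$\sum_i1(\mathcal E_k(i))\,1(R(\pi,i)\text{ is true}).$$

By (F2), the mean of $X$ given the past is therefore $\phi_k(\pi)-\phi_{k-1}(\pi)$.

Whenever $X\ne0$, the observed outcome is $Y$ evaluated at the results of $R(\pi,i)$, which also does not depend on the signs. The same calculation shows that $XY$ has conditional mean $y_k(\pi)-y_{k-1}(\pi)$.

The conditional second moments of $X$ and $XY$ are at most $\Gamma^2\Pr(\mathcal E_k(i))$, with the probability taken over a fresh user and index vector. For any realized $\pi_1,\dots,\pi_K$, these events are disjoint in $k$. Each of the two centered sums is thus a martingale with total conditional variance at most $m\Gamma^2$ and increments bounded by $2\Gamma$.

Since $m\ge x$, Freedman's inequality bounds each error by $3\Gamma\sqrt{x/m}\le\varepsilon'/6$, for all $k$ at once. A union bound over $2M$ martingales gives failure probability at most $4Me^{-x}=\delta/2$. ∎

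### Proof of Lemma 2

Fix a user. Consider the values of $k$ for which no earlier policy follows the true route of $\pi_k$. Each policy follows its own true route, so these routes are distinct. By (F3), there are at most $(L+1)^H$ of them. Take expectations over the user. ∎

### Proof of Theorem 1

By Lemma 2, some $k\le K$ has $1-\phi_{k-1}(\pi_k)\le\varepsilon'/2$. On the event of Lemma 1, the choice of $\pi_k$ gives, for every $\pi$,

$$1-\phi_K(\pi)\le1-\phi_{k-1}(\pi)\le\varepsilon'/2+\varepsilon'/3.$$

Outcomes lie in $[0,1]$, so $0\le y(\pi)-y_K(\pi)\le1-\phi_K(\pi)$. Hence $|\hat y_K(\pi)-y(\pi)|\le\varepsilon'$.

For a modified user, the competing bid in auction $h^*$ is $\max\{b:c_{h^*}(b\mid a)\le U\}$. It exists because bid 0 pays nothing. It describes the modified result because the payment curve is nondecreasing. Thus Lemmas 1 and 2 apply to modified users as well.

Averaging over $U$ and $h^*$ shows that the modified mean outcome is $\kappa(\pi)/H$. With probability at least $1-\delta/2$, we therefore have $|\hat y_K'(\pi)-\kappa(\pi)/H|\le\varepsilon'$ for all $\pi$.

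Since $\kappa(\pi_0)=0$, both final errors are at most $2H\varepsilon'=\varepsilon$. The two phases use $2Km=O(Ax/\varepsilon^3)$ users. ∎

### Proof of Lemma 3

No user costs more than 1, so the budget is respected. Let $\tau$ be the number of users served. The event $\tau\ge n$ is determined before user $n$ arrives, and $v^*-v_n\le2$. The expected total lift is therefore

$$\mathbb E\sum_{n\le\tau}v_n\ge v^*\,\mathbb E\tau-E-2.$$

Let $C_n$ be the payment for user $n$. If $\tau<N$, then $\sum_{n\le\tau}C_n>B-1$. In all cases, it follows that

$$\rho(N-\tau)\le1+\Big|\sum_{n\le\tau}(C_n-\kappa_n)\Big|+\sum_{n\le N}(\kappa_n-\rho)^+.$$

The stopped martingale has second moment at most $N$, and the last sum has mean at most $E+1$. Hence $\rho\,\mathbb E(N-\tau)\le E+\sqrt N+2$. Finally, $v^*/\rho=\mathrm{OPT}/B$. ∎

### Proof of Theorem 2

Regret never exceeds $2N$, so assume $\varepsilon<1$. Work on the event of Theorem 1. There, $|\hat v|$ and $|\hat\kappa|$ are at most 2, and an optimal mixture $Q^*$ satisfies $\hat\kappa(Q^*)\le\rho':=\rho+\varepsilon$.

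One oracle call maximizes $\hat v-\lambda\hat\kappa$. If the maximizer at $\lambda=0$ has $\hat\kappa\le\rho'$, use it. Otherwise, note that the maximizer at $\lambda=2/\varepsilon$ has $\hat\kappa\le\varepsilon$, because $\pi_0$ has objective 0. (If this fails, which can happen only off the event, use $\pi_0$.)

Bisection with $O(\log(2/\varepsilon))$ calls then gives multipliers $\lambda'<\lambda''\le\lambda'+\varepsilon/2$ whose maximizers satisfy $\hat\kappa(\pi')>\rho'\ge\hat\kappa(\pi'')$. Let $Q$ be the mixture of these two with $\hat\kappa(Q)=\rho'$. Optimality gives

$$\hat v(\pi')\ge\hat v(Q^*)+\lambda'[\hat\kappa(\pi')-\rho'],$$

and likewise for $\pi''$ with $\lambda''$. Averaging under $Q$ yields $\hat v(Q)\ge\hat v(Q^*)-2(\lambda''-\lambda')\ge\hat v(Q^*)-\varepsilon$.

In either case, the chosen mixture has lift at least $v^*-3\varepsilon$ and cost at most $\rho+2\varepsilon$. Measurement uses $N_0=O(A\ell/\varepsilon^3)=O(N\varepsilon)$ users. Apply Lemma 3 with $E=2N_0+3N\varepsilon$. ∎

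### Proof of Theorem 3

Write $H=2k+1$ and $[q]=\{1,\dots,q\}$. Constants in this proof may depend on $k$. For $q$ a power of 4, define

| Protocol | $q'$ | $S$ | $p$ |
|---|---|---|---|
| First-price ($k\ge1$) | $q^{k+1}$ | $q^{k+1}$ | $1$ |
| Second-price ($k\ge3$) | $q$ | $q^{(k+4)/2}$ | $q$ |

The set of segments is $\Theta=[q]^k\times[q']$, with size $D=q^kq'$. In both cases,

$$S^2=p^2qD,\qquad DS=(DS^2)^\alpha,\qquad q,q'\le S,\qquad D/S\ge\sqrt q.$$

Choose the smallest $q$ with $DS^2\ge N$, so that $DS^2=O(N)$. Use a menu of $4q'$ bids, with monetary amounts at most $\min(1,B/N)$. Each user will be won at most once, so the budget never binds.

**Step 1: Hiding a common segment.** We use a hyperbolic-cross Haar projection, a standard tool in approximation theory (Dũng, Temlyakov, and Ullrich 2018). Norms and kernels are taken with respect to uniform probability.

On one coordinate, let $E_i$ average over dyadic blocks of relative length $2^{-i}$. Put $\Delta_0=E_0$ and $\Delta_i=E_i-E_{i-1}$. These are mutually orthogonal projections that sum to the identity, and the kernel of $\Delta_i$ is bounded by $2^i$ in absolute value.

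For an interval $I$ and $i\ge1$, the function $\Delta_i1_I$ is bounded by $1/2$ and supported on at most two blocks of relative length $2^{1-i}$. Thus $\|\Delta_i1_I\|^2\le2^{-i}$, which also holds for $i=0$.

On $\Theta$, let $P$ be the sum of the products $\Delta_{i_1}\otimes\dots\otimes\Delta_{i_{k+1}}$ with $2^{i_1+\dots+i_{k+1}}\le S$. Let $\Lambda$ be the number of all index vectors $(i_1,\dots,i_{k+1})$, which has order $(\log N)^{k+1}$. Then

- **(a)** the kernel satisfies $|P(\theta,\theta')|\le\Lambda S$;
- **(b)** $Pf=f$ whenever $f$ depends on at most one coordinate; and
- **(c)** $\|1_R-P1_R\|^2\le\Lambda/S$ for every box $R$, by orthogonality.

Let $\nu_0$ be uniform on $\Theta$. Put $\eta=1/(\Lambda S)$ and, for $\theta\in\Theta$,

$$\nu_\theta(\theta')=\frac1D+\eta\left[1(\theta'=\theta)-\frac{P(\theta,\theta')}D\right].$$

For every function $f$,

$$\nu_\theta(f)-\nu_0(f)=\eta\,(f-Pf)(\theta).\tag{2}$$

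By (a) and (b), $\nu_\theta$ is a probability distribution with uniform one-coordinate marginals. It gives $\theta$ mass at least $\eta$ and every other segment mass at most $2/D$. For large $N$, $2/D\le\eta/2$.

**Step 2: The users.** Attributes reveal only the auction number and past results. Outcomes are binary. After a win, all later auctions are unwinnable and the user converts with probability $1/2$. An algorithm's treatment of a user therefore amounts to choosing a vector $b=(b_1,\dots,b_H)$, to be submitted until the first win.

Group the first $2k$ auctions into $k$ pairs. Their winnable competing bids will be at most $q$, so we may assume that these $2k$ bids are at most $q+1$. Write

$$l_j=b_{2j-1},\qquad u_j=q+1-b_{2j}.$$

We say that pair $j$ *has interval* $[r,r']$ if its competing bids are $r'$ and $q+1-r$, where $r'=r-1$ is allowed. The advertiser then loses both auctions exactly when $l_j\le r'$ and $u_j\ge r$. Call $b$ *aligned* if $l_j=u_j$ for all $j$.

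There are three equally likely groups of users.

*Segment users* draw $\theta'$ from $\nu$, which is either $\nu_0$ or one of the $\nu_\theta$. Independently for each $j$, pair $j$ has one of the intervals

$$[1,\theta_j'-1],\qquad[\theta'_j,\theta'_j],\qquad[\theta'_j+1,q],$$

chosen uniformly. The last competing bid is $2\theta'_{k+1}-1$ or $2\theta'_{k+1}-2$, with equal probability. If all $k$ middle intervals were chosen, an unexposed user converts with probability $3/4$ in the first case and $1/4$ in the second. Otherwise, that probability is $1/2$.

*Penalty users* draw $j\in[k]$ and $r\in[q+1]$ uniformly. Pair $j$ has interval $[r,r-1]$, and all other auctions are unwinnable. With probability $1/3$ each, the pair's second auction, its first auction, or neither is also made unwinnable. The unexposed conversion probabilities in these cases are $3/4$, $3/4$, and 0.

*Noise users* convert with probability $1/2$. Half have no winnable auction. The rest have exactly one, chosen uniformly. Its competing bid is 0 in the first-price case and uniform on $\{0,\dots,2q-1\}$ in the second-price case.

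**Step 3: Mean outcomes.** Define

$$R_b=\{\theta'\in\Theta:\ l_j\le\theta'_j\le u_j\text{ for all }j\le k,\ \ 2\theta'_{k+1}-1=b_H\}.$$

A user in segment $\theta'$ has mean outcome $\frac12+\frac{3^{-k}}8\,1(\theta'\in R_b)$.

In the three penalty cases, the numbers of values of $r$ that leave the user unexposed are $q+1-l_j$, $u_j$, and $(u_j-l_j)^+$. Since $u-l-2(u-l)^+=-|u-l|$, the overall mean outcome is

$$y(b)=\bar y-\frac{\sum_j|u_j-l_j|}{36k(q+1)}+\gamma\,\nu(R_b),\qquad \bar y=\frac12+\frac1{36},\quad\gamma=\frac{3^{-k}}{24}.$$

The last coordinate is uniform, so $\gamma\nu(R_b)\le\gamma/q'\le1/[72k(q+1)]$. The second inequality uses $3^k\ge3k$ and $q'\ge q+1$ in the first-price case, and $3^k\ge6k$ and $2q'\ge q+1$ in the second-price case. Every misaligned vector thus has $y(b)\le\bar y-1/[72k(q+1)]$.

For aligned $b$, the set $R_b$ has at most one element. Let $\pi_\theta$ be the aligned vector with $R_b=\{\theta\}$, and let $\Pi$ consist of these $D$ policies and $\pi_0$. For large $N$, the class and the menu have at most $N$ elements. We conclude the following.

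- Under $\nu_0$, every vector has nonnegative regret, and each misaligned one has regret at least $1/[72k(q+1)]$.
- Under $\nu_\theta$, the vector $\pi_\theta$ has nonnegative regret, and every other vector has regret at least $\gamma\eta/2$.

**Step 4: Information.** The feedback $o$ from a user consists of the auction won, if any, its price in the second-price case, and the outcome. A first-price payment adds no information.

Given $b$, there are $O(p)$ possible values of $o$. The noise users give each of them probability $\Omega(1/p)$ in every instance. They give each of the two no-win values probability at least $1/12$.

Let $F_{b,o}(\theta')$ be the probability of $o$ for a user in segment $\theta'$. By Equation 2, replacing $\nu_0$ with $\nu_\theta$ changes the overall probability of $o$ by

$$\frac\eta3\,(F_{b,o}-PF_{b,o})(\theta).$$

Let $d(b)$ be the Kullback–Leibler divergence of the feedback under $\nu_0$ from that under $\nu_\theta$, averaged over $\theta$. We bound each divergence by the corresponding $\chi^2$ divergence.

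*Arbitrary $b$.* In each coordinate, $F_{b,o}$ changes value in at most seven places: four from comparisons with bids and three from equality with an observed price. It is therefore a combination of at most $8^{k+1}$ box indicators with coefficients in $[0,1]$. By (c),

$$d(b)=O(p^2\eta^2\Lambda/S).\tag{3}$$

*Aligned $b$.* The three intervals partition $[q]$. The probability of losing both auctions of pair $j$ is thus $1/3$ if $l_j\in[q]$ and 0 otherwise, *whatever the segment*.

It follows that if $o$ reports a win, $F_{b,o}$ depends only on the coordinate associated with the winning auction. By (b), such feedback contributes nothing. If $o$ reports no win, $F_{b,o}$ is a function of the last coordinate plus or minus $(3^{-k}/8)1_{R_b}$. Because $P$ is an orthogonal projection and $\|1_{R_b}\|^2\le1/D$,

$$d(b)=O(\eta^2/D).\tag{4}$$

**Step 5: Combining the bounds.** We finish with a standard change of measure (Auer et al. 2002). Let $N'$ be the expected number of misaligned vectors that the algorithm uses under $\nu_0$.

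If $N'>qDS$, then by Step 3 its regret under $\nu_0$ is $\Omega(DS)=\Omega(N^\alpha)$.

Otherwise, $N'\le qDS=S^3/p^2$. By the chain rule and Equations 3 and 4, the divergence between the laws of the whole campaign under $\nu_0$ and $\nu_\theta$, averaged over $\theta$, is

$$O\!\left(\frac{N\eta^2}D+\frac{N'p^2\eta^2\Lambda}S\right)=O\!\left(\frac1{\Lambda^2}+\frac1\Lambda\right).$$

For large $N$, Pinsker's and Jensen's inequalities make the average total variation distance at most $1/4$.

Under $\nu_0$, the expected fraction of users who receive $\pi_\theta$ averages at most $1/D\le1/4$ over $\theta$. Hence there is a $\theta$ for which this fraction is at most $1/2$ under $\nu_\theta$. By Step 3, the regret in that instance is at least

$$\gamma\eta N/4=\Omega(DS/\Lambda)=\Omega\big(N^\alpha/(\log N)^{k+1}\big).\qquad∎$$

### Proof of Theorem 4

We adapt optimistic tree refinement (Bubeck et al. 2011), letting earlier policies grow a separate tree for each user. Assume $L^2\ell\le N$, since otherwise the bound is trivial. Use batches of $m=\lceil(N^2\ell/L)^{1/3}\rceil$ users, the last possibly shorter. A mixture $Q_k$, specified below, is chosen before batch $k$.

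**Bids.** For a user in batch $k$ with attributes $z$, start with the whole menu as one block. For $j=1,\dots,k$, draw a fresh policy from $Q_j$ and halve the block containing its bid at $z$, unless that block is a singleton.

Let $I=\{l,\dots,u\}$ be the block selected at step $k$, before halving. If it is a singleton, submit its bid. Otherwise, its halves are $\{l,\dots,r\}$ and $\{r+1,\dots,u\}$. Submit a uniformly chosen entry of the list $(l,r,r+1,u)$.

**Estimates.** The outcome at bid $b$ is $f(b)+g(b)$, where $f(b)=Y(1)1(b>w)$ is nondecreasing and $g(b)=Y(0)1(b\le w)$ is nonincreasing. Both are observed at the submitted bid, as is the payment $c(b)$.

Let $\{l_k,\dots,u_k\}$ be the block containing $\pi(z)$ after $k$ steps. Then

$$y_k^+(\pi):=\mathbb E[f(u_k)+g(l_k)]\ge y(\pi),\qquad\kappa_k^-(\pi):=\mathbb E[c(l_k)]\le\kappa(\pi),$$

with expectations over a fresh user and fresh policy draws. The quantity $y_0^+$ is the same for all policies, and $\kappa_0^-=0$.

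Step $k$ changes the integrands only when $\pi(z)$ lies in the block being halved. In the lower half, the first changes by $f(r)-f(u)$ and the second is unchanged. In the upper half, they change by $g(r+1)-g(l)$ and $c(r+1)-c(l)$. Estimate each change by four times the signed term corresponding to the chosen entry, or by 0 if there is no such term. These estimates are unbiased and bounded by 4.

Summing batch averages gives estimates of $y_k^+-y_0^+$ and $\kappa_k^-$. Any bid lies in a halved block at most $L$ times, so each sum over users has total conditional variance at most $16Lm$. By Freedman's inequality and a union bound, with probability at least $1-1/N$ all errors are at most

$$\zeta=C\left(\sqrt{L\ell/m}+\ell/m\right)$$

for a universal constant $C$.

**Choice of mixtures.** Let $Q_k$ maximize the estimate of $y_{k-1}^+-y_0^+$, subject to the estimate of $\kappa_{k-1}^-$ being at most $\rho+\zeta$. The policy $\pi_0$ is always feasible, because its cost estimate is 0. On the event above, an optimal mixture $Q^*$ is feasible too. Therefore

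$$y_{k-1}^+(Q_k)\ge y(Q^*)-2\zeta,\qquad\kappa^-_{k-1}(Q_k)\le\rho+2\zeta.$$

Define the variation of $I$ as $f(u)-f(l)+g(l)-g(u)+c(u)-c(l)$, and let $d_k$ be its mean. The submitted bid lies in $I$. Each user in batch $k$ thus has expected lift at least $v^*-2\zeta-d_k$ and expected payment at most $\rho+2\zeta+d_k$.

**Total variation.** Fix a user and one sequence of policy draws. The nonsingleton blocks selected at different steps are distinct. They occupy $L$ depths, and blocks at the same depth are disjoint. By monotonicity, the variations at each depth sum to at most 3. Hence $\sum_kd_k\le3L$.

Lemma 3 now applies with $E=2N\zeta+3Lm=O[(L^2\ell)^{1/3}N^{2/3}]$. ∎
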